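# A least-element proof of the error bound and convergence of a recurrence method for continuous time linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Wen, Lur and Wu gave a recurrence method for continuous time linear programs with one integral constraint, continuous data, a nonnegative right-hand side, and constant coefficients $\beta_j>0$, $\gamma_j\ge 0$. They proved a computable error bound that tends to zero, and weak* convergence of subsequences of the approximate solutions to optimal ones. We give a short, self-contained proof under the same assumptions and with the same bound. The key fact is that the solution of the discrete dual problem lies pointwise below every feasible function of the continuous dual problem. It also follows that the whole sequence of dual approximations converges uniformly, with no uniqueness assumption.

**Keywords** Continuous time linear programming · Least element · Error bound · Discretization

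## 1 Introduction

Fix $T>0$ and $q\in\mathbb N$, constants $\beta_j,\gamma_j$, and real functions $f_j,g$ on $[0,T]$, where $1\le j\le q$. Write $L^\infty_+$ for the set of measurable, essentially bounded functions $[0,T]\to[0,\infty)$. Put $\langle u,v\rangle=\int_0^T u(t)\cdot v(t)\,dt$ for scalar or vector functions, and let $f=(f_1,\dots,f_q)$. With

$$
(Bx)(t)=\sum_{j=1}^q\Big[\beta_jx_j(t)-\gamma_j\int_0^t x_j(s)\,ds\Big],\qquad
(A_jw)(t)=\beta_jw(t)-\gamma_j\int_t^T w(s)\,ds,
$$

the problem studied here and its dual are

$$
\begin{aligned}
(SP):&\quad \text{maximize }\langle f,x\rangle\quad\text{subject to } Bx\le g,\quad x\in (L^\infty_+)^q,\\
(DSP):&\quad \text{minimize }\langle g,w\rangle\quad\text{subject to } A_jw\ge f_j\ \ (1\le j\le q),\quad w\in L^\infty_+ .
\end{aligned}
$$

Inequalities between functions are required at every point of $[0,T]$ unless we say otherwise.

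Problems of this kind originate with Bellman [1], and their duality theory with Tyndall [6] and Levinson [4]. Wen, Lur and Wu [9] assumed that the data are continuous and that $g\ge0$, $\beta_j>0$ and $\gamma_j\ge0$. They solved discretizations of $(SP)$ and $(DSP)$ by two recurrences and turned the output into feasible functions. Their main result is an explicit error bound that tends to zero [9, Theorems 2 and 3], accompanied by weak* convergence of subsequences to optimal solutions [9, Theorems 4 and 5]. Related methods were developed for fractional [7] and quadratic [8] objectives. Discretization also underlies the duality theorems of Wu [10] and of Shindin and Weiss [5] for other classes of continuous linear programs.

We reprove all five theorems of [9]. We know of no earlier simplification of their proof, so we compare with the original. Our argument rests on the pointwise enclosure

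$$
\bar w^{(n)}(t)\ \le\ \inf\{w(t): w\text{ feasible for }(DSP)\}\ \le\ \bar w^{(n)}(t)+(\epsilon_n+\delta_n)E(t).
$$

Here $\bar w^{(n)}$ is the step function produced by the dual recurrence, $E$ is a fixed exponential, and $\epsilon_n+\delta_n\to0$. The left inequality bounds the recurrence uniformly in $n$, and the two inequalities together force uniform convergence. The primal solutions are bounded by pairing their constraint with the same function $E$. This removes the following parts of the original proof:

- the two inductive growth estimates for the discrete solutions;
- the two intermediate continuous programs with step-function data;
- the compactness argument for the dual problem;
- Levinson's lemma comparing weak* limits with pointwise upper and lower limits.

No strong duality theorem, finite or infinite, is invoked. Apart from elementary integration theory, we use only the fact that a bounded sequence in $L^\infty[0,T]$ has a weak* convergent subsequence, and only to extract a primal subsequence.

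The recurrences, the approximate solutions, the exponential correction and the error bound are due to [9]. The least-element property of the *discrete* dual also appears there, in the proof of Theorem 1. It belongs to a classical theory; see Dantzig [3] on dynamic Leontief models and Cottle and Veinott [2] on polyhedra with a least element. Our contribution is to compare the discrete solution directly with the feasible functions of the *continuous* dual, and to base the analysis on that comparison.

As in [9], $F(P)$ is the feasible set of a problem $(P)$ and $V(P)$ is its optimal value. Empty sums are zero. Section 2 solves the discrete problems, Sect. 3 proves the error bound, and Sect. 4 proves convergence. Section 5 gives two examples.

## 2 The recurrences for the discrete problems $(P_n)$ and $(D_n)$

The hypotheses are those of [9], and they are in force throughout.

**Assumption**

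(A1) The functions $f_1,\dots,f_q$ and $g$ are continuous, and $g\ge0$.

(A2) $\beta_j>0$ and $\gamma_j\ge0$ for each $j$.

For $n\in\mathbb N$ put $N=2^n$ and $h=T/N$. Let $I_l=[(l-1)h,lh)$ for $1\le l<N$, and let $I_N=[T-h,T]$. Let $b_l$ and $c_{jl}$ be the minima of $g$ and $f_j$ on the closure of $I_l$. We suppress the dependence of these quantities on $n$. The discrete problems are

$$
\begin{aligned}
(P_n):&\quad\text{maximize } h\sum_{j,l}c_{jl}x_{jl}\quad\text{subject to }
B_l(x):=\sum_j\Big[\beta_jx_{jl}-h\gamma_j\sum_{k<l}x_{jk}\Big]\le b_l,\quad x_{jl}\ge0,\\
(D_n):&\quad\text{minimize } h\sum_l b_lw_l\quad\text{subject to }
A_{jl}(w):=\beta_jw_l-h\gamma_j\sum_{k>l}w_k\ge c_{jl},\quad w_l\ge0,
\end{aligned}
$$

with $1\le j\le q$ and $1\le l\le N$. The method first computes

$$
\bar w_l=\max\Big\{0,\ \max_j\frac1{\beta_j}\Big(c_{jl}+h\gamma_j\sum_{k>l}\bar w_k\Big)\Big\},\qquad l=N,\dots,1. \tag{1}
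$$

When $\bar w_l>0$, let $j(l)$ be the first index attaining the inner maximum. Then, for $l=1,\dots,N$, the method sets

$$
\bar x_{jl}=
\begin{cases}
\dfrac1{\beta_j}\Big(b_l+h\displaystyle\sum_{i=1}^q\gamma_i\sum_{k<l}\bar x_{ik}\Big)&\text{if }\bar w_l>0\text{ and }j=j(l),\\[2mm]
0&\text{otherwise.}
\end{cases} \tag{2}
$$

**Theorem 1** *Assume* (A1) *and* (A2).

(i) *The vector $\bar w$ is the componentwise least element of $F(D_n)$.*

(ii) *$\bar x$ and $\bar w$ are optimal for $(P_n)$ and $(D_n)$, and $V(P_n)=V(D_n)$.*

*Proof* (i) By (1), $\bar w$ is feasible. Suppose that $w\in F(D_n)$ and $w_k\ge\bar w_k$ for all $k>l$. Then $w_l$ is at least every term of the maximum in (1), so $w_l\ge\bar w_l$. Backward induction gives the claim.

(ii) By (2), $\bar x\ge0$. If $\bar w_l>0$ then $B_l(\bar x)=b_l$, and otherwise $B_l(\bar x)\le0\le b_l$. Thus $\bar x$ is feasible. For any feasible pair $x,w$, exchanging the order of summation gives

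$$
\sum_{j,l}c_{jl}x_{jl}\le\sum_{j,l}A_{jl}(w)x_{jl}=\sum_lB_l(x)w_l\le\sum_lb_lw_l .
$$

For $\bar x,\bar w$ both inequalities are equalities, because $\bar x_{jl}>0$ implies $A_{jl}(\bar w)=c_{jl}$, and $\bar w_l>0$ implies $B_l(\bar x)=b_l$. □

*Remark 1* Let $L=\max_{j,t}\max\{f_j(t),0\}$, $\sigma=\min_j\beta_j$ and $r=\max_j\gamma_j/\sigma$. The vector $v_l=(L/\sigma)(1+hr)^{N-l}$ satisfies $v_l-hr\sum_{k>l}v_k=L/\sigma$, so it lies in $F(D_n)$. Part (i) gives $\bar w_l\le v_l\le (L/\sigma)e^{rT}$. This is the estimate of [9, Theorem 1(ii)]. We shall not need it.

## 3 The error bound for the approximate solutions

Let $\hat x^{(n)}$ and $\bar w^{(n)}$ be the step functions equal to $(\bar x_{1l},\dots,\bar x_{ql})$ and $\bar w_l$ on $I_l$. Put

$$
\epsilon_n=\max_{j,l}\sup_{t\in I_l}\big(f_j(t)-c_{jl}\big),\qquad
\bar\epsilon_n=\max_l\sup_{t\in I_l}\big(g(t)-b_l\big),\qquad
\delta_n=h\max_l\bar w_l,
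$$

$$
\rho=\max_j\frac{\max\{1,\gamma_j\}}{\beta_j},\qquad E(t)=\rho e^{\rho(T-t)} .
$$

The number $\delta_n$ is called $\delta_{2^n}$ in [9]. The approximate dual solution and the error bound, equations (28) and (34) of that paper, are

$$
\widetilde w^{(n)}=\bar w^{(n)}+(\epsilon_n+\delta_n)E,\qquad
\varepsilon_n=\bar\epsilon_n\delta_n\big(2^n+e^{\rho T}-1\big)+(\epsilon_n+\delta_n)\langle g,E\rangle. \tag{3}
$$

Two facts will be used repeatedly. First, $E(t)-\rho\int_t^TE(s)\,ds=\rho$ and $\gamma_j\le\rho\beta_j$, so

$$
A_jE\ \ge\ \rho\beta_j\ \ge\ \max\{1,\gamma_j\}. \tag{4}
$$

Second, for essentially bounded measurable $x$ and $w$, Fubini's theorem gives

$$
\langle Bx,w\rangle=\sum_j\langle x_j,A_jw\rangle. \tag{5}
$$

In particular, $\langle f,x\rangle\le\langle g,w\rangle$ for feasible $x$ and $w$, so $V(SP)\le V(DSP)$.

**Lemma 1** *Assume* (A1) *and* (A2). *For every $n$,*

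(i) *$\bar w^{(n)}\le w$ for all $w\in F(DSP)$;*

(ii) *$\widetilde w^{(n)}\in F(DSP)$ and $\hat x^{(n)}\in F(SP)$.*

*Proof* (i) Put $v_l=\inf_{I_l}w\ge0$. For $t\in I_l$,

$$
\beta_jw(t)\ge f_j(t)+\gamma_j\int_t^Tw(s)\,ds\ge c_{jl}+h\gamma_j\sum_{k>l}v_k .
$$

Taking the infimum over $t\in I_l$ shows that $v\in F(D_n)$. Hence $\bar w_l\le v_l$ by Theorem 1(i).

(ii) Both functions are bounded and nonnegative. For $t\in I_l$,

$$
(A_j\bar w^{(n)})(t)=A_{jl}(\bar w)-\gamma_j(lh-t)\bar w_l\ge f_j(t)-\epsilon_n-\gamma_j\delta_n .
$$

By (4), $(\epsilon_n+\delta_n)A_jE\ge\epsilon_n+\gamma_j\delta_n$. Adding the two inequalities gives $A_j\widetilde w^{(n)}\ge f_j$. Also $\int_0^t\hat x^{(n)}_j(s)\,ds\ge h\sum_{k<l}\bar x_{jk}$, so $(B\hat x^{(n)})(t)\le B_l(\bar x)\le b_l\le g(t)$. □

The next theorem contains Theorems 2 and 3 of [9].

**Theorem 2** *Assume* (A1) *and* (A2). *For every $n$,*

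$$
V(P_n)=V(D_n)\le\langle f,\hat x^{(n)}\rangle\le V(SP)\le V(DSP)\le\langle g,\widetilde w^{(n)}\rangle\le V(D_n)+\varepsilon_n, \tag{6}
$$

*and $\varepsilon_n\to0$. Consequently $V(SP)=V(DSP)=\lim_nV(D_n)$. Each of $V(D_n)$, $\langle f,\hat x^{(n)}\rangle$ and $\langle g,\widetilde w^{(n)}\rangle$ is within $\varepsilon_n$ of this common value.*

*Proof* Since $f_j\ge c_{jl}$ on $I_l$, Theorem 1(ii) gives the equality and the first inequality. The next three inequalities follow from Lemma 1(ii) and (5). For the last, $g\le b_l+\bar\epsilon_n$ on $I_l$, so

$$
\langle g,\widetilde w^{(n)}\rangle\le h\sum_l(b_l+\bar\epsilon_n)\bar w_l+(\epsilon_n+\delta_n)\langle g,E\rangle
\le V(D_n)+\bar\epsilon_n2^n\delta_n+(\epsilon_n+\delta_n)\langle g,E\rangle. \tag{7}
$$

The right side is at most $V(D_n)+\varepsilon_n$.

By (4), the function $LE$ is feasible for $(DSP)$, where $L=\max_{j,t}\max\{f_j(t),0\}$. Lemma 1(i) gives $\bar w^{(n)}\le LE$, and so $2^n\delta_n\le TLE(0)$ for all $n$. In particular $\delta_n\to0$. Uniform continuity gives $\epsilon_n\to0$ and $\bar\epsilon_n\to0$. Hence $\varepsilon_n\to0$ by (3). □

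*Remark 2* By (7), the theorem remains true if the term $\bar\epsilon_n\delta_n(e^{\rho T}-1)$ is deleted from $\varepsilon_n$.

## 4 Convergence of the primal and dual approximations

A sequence $u_k$ in $L^\infty[0,T]$ converges weak* to $u$ if $\langle u_k,\varphi\rangle\to\langle u,\varphi\rangle$ for all $\varphi\in L^1[0,T]$. For vector functions this is meant componentwise. Since uniform convergence implies weak* convergence, the following result contains Theorems 4 and 5 of [9].

**Theorem 3** *Assume* (A1) *and* (A2).

(i) *$F(DSP)$ has a pointwise least element $w^\star$, which is optimal for $(DSP)$. The whole sequence $\widetilde w^{(n)}$ converges uniformly to $w^\star$, and*

$$
0\le\widetilde w^{(n)}-w^\star\le(\epsilon_n+\delta_n)E. \tag{8}
$$

(ii) *Every subsequence of $\{\hat x^{(n)}\}$ has a further subsequence converging weak\* to an optimal solution of $(SP)$. If the optimal solution of $(SP)$ is unique up to null sets, the whole sequence converges weak\* to it.*

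*Proof* (i) Put $w^\star(t)=\inf\{w(t):w\in F(DSP)\}$. Lemma 1 gives $\bar w^{(n)}\le w^\star\le\widetilde w^{(n)}$, which implies (8). Thus $w^\star$ is a uniform limit of bounded feasible functions, and so is feasible. It is optimal because $g\ge0$.

(ii) For any $x\in F(SP)$, (4) and (5) give

$$
\sum_j\beta_jx_j(t)-g(t)\le\sum_j\gamma_j\int_0^Tx_j(s)\,ds\le\sum_j\langle x_j,A_jE\rangle=\langle Bx,E\rangle\le\langle g,E\rangle .
$$

The functions $\hat x^{(n)}$ are therefore uniformly bounded, and any subsequence has a further subsequence $\hat x^{(n_k)}$ with a weak* limit $x^\star$. By Theorem 2, $\langle f,x^\star\rangle=V(SP)$.

It remains to check feasibility. If $u$ is the indicator of a measurable set, then $\langle x_j^\star,u\rangle\ge0$, and (5) gives

$$
\langle Bx^\star,u\rangle=\sum_j\langle x_j^\star,A_ju\rangle=\lim_k\langle B\hat x^{(n_k)},u\rangle\le\langle g,u\rangle .
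$$

So $x^\star\ge0$ and $Bx^\star\le g$ outside a null set $Z$. Redefine $x^\star$ to be $0$ on $Z$. No integral changes, and on $Z$ we now have $Bx^\star\le0\le g$. Thus $x^\star$ is feasible at every point, and is optimal.

Finally, suppose that the optimal solution is unique up to null sets. For each $j$ and $\varphi\in L^1[0,T]$, every subsequence of $\langle\hat x_j^{(n)},\varphi\rangle$ then has a further subsequence tending to the same number $\langle x_j^\star,\varphi\rangle$. Hence the whole sequence converges. □

*Remark 3* Two devices in the proof of (ii) are standard. Primal solutions are bounded by means of a strictly feasible dual function in, for example, [5, Proposition 4.6]. Restoring feasibility by a change on a null set goes back to Tyndall [6, Lemma 5].

## 5 Examples

Both examples have $q=T=\beta_1=1$ and $g\equiv1$, and can be computed by hand.

*Example 1* Let $\gamma_1=1$ and $f_1\equiv1$. Then $\bar w_l=(1+h)^{N-l}$, $V(D_n)=(1+h)^N-1$ and $w^\star(t)=e^{1-t}$. As $n\to\infty$,

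$$
V(DSP)-V(D_n)=e-(1+h)^N\sim\frac e2\,h,\qquad
\varepsilon_n=(e-1)h(1+h)^{N-1}\sim e(e-1)h .
$$

Here the bound has the same order as the true error.

*Example 2* Let $\gamma_1=0$ and $f_1(t)=t-1/3$. Up to null sets, the only optimal solution of $(SP)$ is the indicator $x^\star$ of $[1/3,1]$. For $n\ge1$, the function $\hat x^{(n)}$ is the indicator of $[s_n,1]$, where $s_n$ is the first grid point exceeding $1/3$. Hence $\|\hat x^{(n)}-x^\star\|_\infty=1$ for every $n$. The uniform convergence in Theorem 3(i) therefore does not extend to the primal approximations, even when the optimum is unique.
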